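# Tight Approximation Guarantees for Multi-Perturbation Experimental Design with Finite Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch of experiments on a causal system is commonly scored by the mutual information between its data and the unknown model. When each experiment may perturb many variables, polynomial-time guarantees have been available only with infinitely many samples per intervention. We treat the finite-sample objective itself, under an arbitrary prior. For linear Gaussian models with a known observational distribution and randomized perturbations, the best polynomial-time approximation ratio is $\Theta(\kappa)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Here $\kappa$ measures how far an intervention can distort variances. The ratio does not depend on the number of variables, the degrees or the budgets. We also obtain constant ratios when the observational distribution is uncertain, and for knockouts in stable networks of bounded degree, including nonlinear discrete ones. The algorithm needs only posterior samples. It uses no submodularity and never estimates mutual information.

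## 1 Introduction

Observational data usually leave the direction of some causal relationships undetermined, and experiments are needed to settle them. In genomics, one experiment can perturb several genes in a cell and return one noisy measurement of all $p$ genes. The experimenter must decide which genes to perturb in each of $m$ cells, with at most $q$ perturbations per cell.

Sussex, Krause and Uhler [1] posed this problem with mutual information as their first objective. To obtain guarantees they passed to infinitely many samples per intervention, where an experiment simply orients edges. For finite samples they proposed heuristics.

The finite-sample problem has two new difficulties. First, perturbations can be strongly complementary, since perturbing some nodes changes the signal that reaches others. Second, mutual information cannot in general be estimated from polynomially many samples [2], so an algorithm may be unable to compare two candidate designs.

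Our main contribution is an algorithm that overcomes both difficulties, together with matching hardness results. It maintains a dosage for each node and simulates a batch at these dosages. It then raises the dosages of the nodes whose mechanisms remain uncertain. The ratios are as follows.

| Models | Perturbations | Ratio achieved | Hardness |
|---|---|---|---|
| Linear Gaussian, known observational law | randomized | $O(\kappa)$ | $\Omega(\kappa)$ |
| Linear Gaussian, observational covariance known within a factor $\tau$ | randomized | $O(\tau^2\kappa)$ | $\Omega(\kappa)$ |
| Linear Gaussian, constant $\tau$ and $\kappa$ | values chosen by the designer | $O(q)$ | $q^{1-\eta}$ for every $\eta>0$ |
| Stable, bounded degree, Gaussian or discrete | knockouts | $O(1)$ | |

The analysis also quantifies the benefit of multiple perturbations. In the setting of the first row, a sample with $q$ perturbations is worth $q$ single-perturbation samples, up to a factor $O(\kappa)$ and for every prior.

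Section 2 states the problem and Section 3 discusses earlier work. Section 4 gives the algorithm and Section 5 the lower bounds. Proofs are in the appendix.

## 2 Background and Problem Statement

**Causal models.** A model $\theta$ consists of a DAG on $[p]$ and a conditional distribution, or *mechanism*, for each variable $X_j$ given its parents. There are no hidden variables, and we do not assume faithfulness. The *prior* is any distribution over models. It may be the posterior from earlier data.

**Interventions.** An intervention is a set $I\subseteq[p]$ of nodes whose mechanisms are replaced. We write $P_\theta^I$ for the law of one sample of all $p$ variables under $I$. We consider three kinds of hard intervention.

- A *randomized perturbation* draws $X_i\sim N(0,s_i^2)$ independently for $i\in I$.
- A *knockout* sets each $X_i$, $i\in I$, to a prescribed value $c_i$.
- With *chosen values*, the designer picks any joint law of $X_I$ with $\mathbb E X_i^2\le s_i^2$ for $i\in I$. Point masses are allowed.

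**Choosing optimal interventions.** As in [1], $C_{m,q}$ is the set of multisets $\xi$ of at most $m$ interventions, each of size at most $q$. Each member of $\xi$ yields one sample, independently given $\theta$. Call the resulting data $y$.

**Objective 1 (Mutual information).** Maximize $F(\xi)=\mathrm{MI}(\theta;y)$ over $\xi\in C_{m,q}$.

When the prior attaches one fitted set of parameters to each DAG, this is Objective 1 of [1]. When the parameters are also random, it is the objective of [3].

Let $\mathrm{OPT}$ be the maximum, in nats. An algorithm has *ratio* $r$ if, in time polynomial in the input size, $m$ and $1/\epsilon$, it returns $\xi\in C_{m,q}$ with $\mathbb E F(\xi)\ge \mathrm{OPT}/r-\epsilon$.

**Access to the prior.** We assume that we can sample from the prior, and from the posterior given simulated data. For a weighted list of models, as in the experiments of [1], this only requires computing likelihoods. In general the support may be exponentially large or continuous. Arithmetic operations and draws from elementary distributions have unit cost.

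**Notation.** For laws $P,P'$ with densities $f,f'$, the Bhattacharyya distance is $\mathrm B(P,P')=-\log\int\sqrt{ff'}$. Like the Kullback–Leibler divergence $\mathrm{KL}$, it adds over independent samples. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms.

## 3 Related Work

Agrawal et al. [4] show that $F$ is submodular in the batch. Greedy selection therefore attains a $1-1/e$ fraction of the optimum if one can evaluate $F$ and enumerate the candidate interventions. Here there are about $\binom pq$ candidates. Ghassami et al. [5] obtain the same fraction for edge orientation with single perturbations and infinite samples.

The closest work is [1]. With infinite samples, it attains a $1-e^{-1/e}$ fraction for edge orientation and a bound for mutual information that degrades with $p/(mq)$. Annadani, Tigas et al. [3] optimize finite-sample multi-target designs by gradient ascent on Monte Carlo estimates, without an approximation guarantee. We know of no earlier polynomial-time algorithm for Objective 1 whose ratio is independent of $p$ and $q$.

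Random pooling is used in compressed Perturb-seq [6]. Shyamal, Zhang and Uhler [7] formalize it through dosages and optimize them for estimating a low-degree response function. We use dosages to learn a causal model, and we compete with all batches, pooled or not.

Several of our tools are borrowed. Haussler and Opper [8] bound mutual information by pairwise divergences, and the first inequality of Lemma 1 is a form of the posterior bounds of Zhang [9]. Treating posterior uncertainty as a gradient is suggested by the I-MMSE identity [10]. The optimization step uses Zinkevich's regret bound [11], much as in continuous submodular maximization [12].

## 4 Algorithms for Experiment Design

### 4.1 Optimizing Mutual Information through Pairs of Models

Two draws from the same posterior give a lower bound on the information that an experiment provides. The same two draws give an upper bound on what any other experiment could add.

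**Lemma 1.** *Let $Y\sim P_\theta$ and $Y^*\sim P^*_\theta$ be the outcomes of two experiments. Given $Y$, let $\theta'$ be an independent draw from the posterior. Then*
$$\mathbb E\,\mathrm B(P_\theta,P_{\theta'})\le \mathrm{MI}(\theta;Y),\qquad \mathrm{MI}(\theta;Y^*)\le \mathrm{MI}(\theta;Y)+\mathbb E\,\mathrm{KL}(P^*_\theta\Vert P^*_{\theta'}).$$

It is therefore enough to find a design that separates its own posterior draws about as well as any other design does. We search among pooled designs.

A *dosage* is a point of $\mathcal D=\{x\in[0,1]^p:\sum_i x_i\le q\}$. The random intervention $\mathrm{Pool}(x)$ is formed in two steps.

1. Place the nodes one at a time into the lightest of $q$ bins, where node $i$ has weight $x_i$. The lightest bin has weight at most 1, so every bin ends with weight at most 2.
2. Independently, each bin selects at most one of its nodes, selecting $i$ with probability $x_i/4$.

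Thus $|\mathrm{Pool}(x)|\le q$, and each bin selects nothing with probability at least $1/2$.

**Definition 1.** Let $\alpha,\beta\ge1$. Bounded nonnegative functions $d_0,\dots,d_p$ of a pair of models are *$(\alpha,\beta)$-scores* if, for all $\theta,\theta'$ in the support of the prior, all $|I|\le q$ and all $x\in\mathcal D$,
$$\mathrm{KL}(P_\theta^I\Vert P_{\theta'}^I)\le\alpha\Big(d_0+\sum_{i\in I}d_i\Big),\tag{U}$$
$$-\log \mathbb E_{I\sim \mathrm{Pool}(x)}\,e^{-\mathrm B(P_\theta^I,P_{\theta'}^I)}\ge\frac1\beta\Big(d_0+\sum_{i=1}^p x_id_i\Big).\tag{L}$$
We write $R$ for an upper bound on $d_1,\dots,d_p$.

The score $d_i$ will measure how much two models disagree about mechanism $i$, and $d_0$ how much they disagree observationally.

> **Algorithm 1: Posterior Dosage Ascent (PDA)**
>
> **Input:** scores, batch size $m'$, number of rounds $T$.
>
> Set $x^1=0$. For $t=1,\dots,T$:
> 1. Let $\xi_t$ consist of $m'$ independent copies of $\mathrm{Pool}(x^t)$.
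> 2. Draw $\theta_t$ from the prior and simulate the data of $\xi_t$ under $\theta_t$.
> 3. Draw $\theta_t'$ from the posterior given these data.
> 4. Set $g^t=(d_i(\theta_t,\theta_t'))_{i\in[p]}$.
> 5. Let $x^{t+1}$ be the Euclidean projection of $x^t+R^{-1}\sqrt{q/(pT)}\;g^t$ onto $\mathcal D$.
>
> **Output:** $\xi_t$ for a uniformly random $t\in[T]$.

**Theorem 1.** *With $(\alpha,\beta)$-scores and $T\ge pq(m'R/\epsilon)^2$, PDA returns $\xi\in C_{m',q}$ with*
$$\mathbb E F(\xi)\ge\frac{\mathrm{OPT}}{1+\alpha\beta m/m'}-\epsilon .$$

Taking $m'=m$ gives ratio $1+\alpha\beta$. Taking $m'\ge\alpha\beta m/\eta$ gives a $1-\eta$ fraction of the optimum for $m$ samples.

Condition (L) is a lower-tail bound for a random intervention. The next lemma reduces it to a bound on a mean.

**Lemma 2.** *Let $\varphi:\mathbb R^p\to[0,\infty)$ be convex and $L$-Lipschitz, and let $z$ be the indicator vector of $\mathrm{Pool}(x)$. Then*
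$$-\log\mathbb E e^{-\varphi(z)^2}\ge \frac{\mathbb E\varphi(z)^2}{1+8L^2}.$$

### 4.2 Linear Gaussian Models

A centered linear Gaussian model has mechanisms $X_j=b_j^\top X+\sigma_j\varepsilon_j$, with independent standard normal $\varepsilon_j$. Equivalently $AX\sim N(0,\mathrm{Id})$, where $A$ has rows $a_j=(e_j-b_j)/\sigma_j$. A randomized perturbation replaces row $i$ by $e_i/s_i$. Let $\Sigma_\theta^I$ be the resulting covariance.

**Definition 2.** An instance has *spread* $\tau$ and *distortion* $\kappa=\kappa_-\kappa_+$, where $\kappa_\pm\ge1$, if we are given a positive definite $\Sigma_0$ such that
$$\Sigma_0\preceq\Sigma_\theta^\emptyset\preceq\tau\Sigma_0,\qquad \kappa_-^{-1}\Sigma_0\preceq\Sigma_\theta^I\preceq\kappa_+\Sigma_0$$
for all $\theta$ in the support of the prior and all $|I|\le q$.

If the observational distribution is known, we take $\Sigma_0$ to be its covariance, so that $\tau=1$. This matrix may be arbitrarily ill-conditioned. For another example, suppose $\sigma_j=s_j=1$ and all weight matrices have operator norm at most $\rho<1$. Then we may take $\tau=\kappa=(1+\rho)^2/(1-\rho)^2$, whatever the DAGs are.

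For two models with rows $a_i$ and $a_i'$, define
$$H_i=\Sigma_0^{1/2}(a_ia_i^\top-a_i'a_i'^\top)\Sigma_0^{1/2},\qquad H_0=\sum_{i=1}^pH_i,$$
$$d_i=\|H_i\|^2\quad(i\in[p]),\qquad d_0=\|H_0\|^2/\tau .$$

**Lemma 3.** *For $|I|\le q$ and $M=\sum_{j\in[p]\setminus I}H_j$,*
$$\mathrm{KL}(P_\theta^I\Vert P_{\theta'}^I)\le2\tau\kappa_+\|M\|^2,\qquad \mathrm B(P_\theta^I,P_{\theta'}^I)\ge\frac{\|M\|^2}{192\,\kappa_-}.$$

A generic comparison of Gaussians would lose factors $\kappa_+^2$ and $\kappa_-^2$. The linear dependence uses the fact that the two intervened models share their perturbed rows. It is what makes the next theorem tight.

**Theorem 2.** *For randomized perturbations, these are $(10\tau^2\kappa_+,\,2688\kappa_-)$-scores with $R=2$. Hence PDA has ratio $O(\tau^2\kappa)$ for every prior and all $p,m,q$.*

With infinite samples, a $q$-node intervention can orient up to $q$ times as many edges as a single-node one [1]. The finite-sample counterpart holds in both directions and on every instance.

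**Corollary 1.** *Let $\tau=1$, and let $0\le n_i\le m$ be integers with $\sum_in_i\le mq$. Let $\xi^{\rm single}$ contain $n_i$ copies of $\{i\}$ for each $i$.*

*(a) Every $\xi\in C_{m,q}$ that perturbs each node $i$ exactly $n_i$ times has $F(\xi)\le O(\kappa)F(\xi^{\rm single})$.*

*(b) A batch $\xi$ of $m$ independent copies of $\mathrm{Pool}(n/m)$ has $F(\xi^{\rm single})\le O(\kappa)\,\mathbb EF(\xi)$.*

**Corollary 2.** *With chosen values, PDA with randomized perturbations has ratio $O(\tau^2\kappa q)$.*

### 4.3 Knockouts and Nonlinear Models

Many knockouts can push a variable in the same direction, and Section 5 shows that this makes design hard. In sparse, stable networks a constant ratio is still possible.

For a discrete model, let $C_{jk}$ be the largest total variation distance between two conditional laws of $X_j$ whose parent configurations differ only at $k$. Set $C_{jk}=0$ if $k$ is not a parent of $j$.

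**Theorem 3.** *Fix $\Delta$ and $K$. Suppose that every DAG in the support of the prior has maximum degree at most $\Delta$, and that one of the following holds.*

*(a) All models are linear Gaussian, possibly with intercepts. Under every knockout of at most $q$ nodes, the covariance of the unperturbed variables has eigenvalues in $[1/K,K]$, and $|\mathbb EX_j-c_j|\le K$ for all $j$.*

*(b) All models are discrete, all their conditional probabilities are at least $1/K$, and $\|(\mathrm{Id}-C)^{-1}\|_{\rm op}\le K$.*

*Then knockouts admit polynomial-time computable scores with $\alpha,\beta,R$ depending only on $\Delta$ and $K$. Hence PDA has a constant ratio.*

The norm condition in (b) holds if all row and column sums of $C$ are at most $1-1/K$. With a suitable $K$, it also holds for bounded-degree networks of bounded depth.

## 5 Hardness of Experiment Design

The dependence on $\kappa$ in Theorem 2 is optimal, and the dependence on $q$ in Corollary 2 is nearly so.

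**Theorem 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The following hold even if $m=1$, all $s_i=1$, and the prior is uniform on two explicitly given Markov equivalent linear Gaussian models with the same observational distribution.*

*(a) There is an absolute constant $c>0$ such that, for every sufficiently large constant $\kappa$, no algorithm has ratio $c\kappa$ for randomized perturbations on instances of distortion $\kappa$.*

*(b) For every $\eta\in(0,1)$ there is a constant $\kappa$ such that no algorithm has ratio $q^{1-\eta}$ for chosen values on instances of distortion $\kappa$. The same holds for knockouts with all $c_i=1$.*

The two DAGs differ in the direction of a single edge, so the infinite-sample problem is trivial on these instances. The hard part is to deliver a strong signal to that edge.

Posterior sampling also cannot be weakened to prior sampling.

**Proposition 1.** *An algorithm that sees the prior only through polynomially many independent samples has ratio $\Omega(p^{1/3})$ for randomized perturbations. This holds even when $\tau=1$, $\kappa=O(1)$ and all degrees are 1.*

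## 6 Conclusions

Finite-sample multi-perturbation design admits guarantees that do not degrade with the size of the network or the budget. For linear Gaussian models with a known observational distribution and randomized perturbations, the distortion $\kappa$ determines the best ratio up to an absolute constant.

Our absolute constants are large and unoptimized, and we have not tested PDA empirically. The guarantees concern information about the whole model. Information about the DAG alone, with uncertain parameters integrated out, remains open. So does the optimal dependence on $\tau$.

## Appendix

### A.1 Proof of Lemma 1

Let $\pi$ be the prior, $f_\theta$ the density of $P_\theta$, and $f=\int f_\theta\,d\pi$. The triple $(\theta,\theta',Y)$ has law $\pi(d\theta)\pi(d\theta')f_\theta(y)f_{\theta'}(y)f(y)^{-1}dy$. Hence
$$W=e^{\mathrm B(P_\theta,P_{\theta'})}\frac{f(Y)}{\sqrt{f_\theta(Y)f_{\theta'}(Y)}}$$
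has mean 1. The pairs $(\theta,Y)$ and $(\theta',Y)$ have the same law. Jensen's inequality therefore gives $0\ge\mathbb E\log W=\mathbb E\,\mathrm B(P_\theta,P_{\theta'})-\mathrm{MI}(\theta;Y)$.

For the second inequality, take $Y^*$ independent of $Y$ given $\theta$. Then $\mathrm{MI}(\theta;Y^*)\le \mathrm{MI}(\theta;Y)+\mathrm{MI}(\theta;Y^*\mid Y)$. The last term equals $\mathbb E\,\mathrm{KL}(P_\theta^*\Vert\mathbb E[P^*_{\theta'}\mid Y])$. By convexity, this is at most $\mathbb E\,\mathrm{KL}(P_\theta^*\Vert P_{\theta'}^*)$. ∎

### A.2 Proof of Theorem 1

Let $\xi^*$ be optimal. Let $x_i^*$ be the number of its interventions that contain $i$, divided by $m$, so that $x^*\in\mathcal D$. Write $d_0^t=d_0(\theta_t,\theta_t')$.

Condition on $x^t$, and let $Y$ consist of $\xi_t$ together with its data. Since $\xi_t$ is independent of $\theta_t$, we have $\mathrm{MI}(\theta_t;Y)=\mathbb E[F(\xi_t)\mid x^t]$. Given the model, $Y$ consists of $m'$ independent pairs of an intervention and a sample. Its Bhattacharyya distance is thus $m'$ times the left side of (L).

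Apply Lemma 1 with $Y^*$ the data of $\xi^*$, and average over $x^t$. Conditions (L) and (U) give
$$\mathbb E[d_0^t+\langle x^t,g^t\rangle]\le\frac{\beta}{m'}\,\mathbb EF(\xi_t),\qquad \mathrm{OPT}\le\mathbb EF(\xi_t)+\alpha m\,\mathbb E[d_0^t+\langle x^*,g^t\rangle].\tag{1}$$

Let $h=R^{-1}\sqrt{q/(pT)}$ be the step size. Projection is nonexpansive, so
$$|x^{t+1}-x^*|^2\le|x^t-x^*|^2-2h\langle x^*-x^t,g^t\rangle+h^2pR^2 .$$
Summing and using $|x^*|^2\le q$ gives $\sum_t\langle x^*-x^t,g^t\rangle\le R\sqrt{pqT}$. Averaging (1) over $t$ now yields
$$\mathrm{OPT}\le(1+\alpha\beta m/m')\,\mathbb EF(\xi)+\alpha mR\sqrt{pq/T}.$$
After division by $1+\alpha\beta m/m'$, the last term is at most $m'R\sqrt{pq/T}\le\epsilon$. ∎

### A.3 Proof of Lemma 2

We use Maurey's inequality [13, Theorem 3], rescaled. Suppose $z$ consists of independent blocks, each supported on a set of Euclidean diameter at most $\sqrt2$. Then every convex $f$ satisfies
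$$\mathbb Ee^{\tilde f(z)}\;\mathbb Ee^{-f(z)}\le1,\qquad\text{where }\tilde f(z)=\inf_w\{f(w)+|z-w|^2/8\}.$$
The bins are such blocks. Take $f=\varphi^2$. For every $w$, Cauchy–Schwarz gives
$$\varphi(z)^2\le(\varphi(w)+L|z-w|)^2\le(1+8L^2)\big(\varphi(w)^2+|z-w|^2/8\big).$$
So $\tilde f\ge\varphi^2/(1+8L^2)$. The claim follows from $-\log\mathbb Ee^{-f}\ge\log\mathbb Ee^{\tilde f}\ge\mathbb E\tilde f$. ∎

### A.4 Proof of Lemma 3

Replace $X$ by $\Sigma_0^{-1/2}X$. This multiplies every row by $\Sigma_0^{1/2}$ and preserves divergences. The matrices $A,A'$ now have squared singular values in $[1/\tau,1]$. The precision matrices $\Omega,\Omega'$ under $I$ have eigenvalues in $[1/\kappa_+,\kappa_-]$.

Let $U,U'$ consist of the unperturbed rows of $A,A'$. The perturbed rows agree, so $M=\Omega-\Omega'=U^\top U-U'^\top U'$.

**Step 1: alignment.** This step is a variant of the Procrustes inequality in [14]. For an orthogonal $O$, put $S=U+OU'$ and $D=U-OU'$. Then
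$$M=\tfrac12(S^\top D+D^\top S).\tag{2}$$
By polar decomposition, choose $O$ so that $U(OU')^\top$ is symmetric positive semidefinite. Then $DS^\top$ is symmetric and $SS^\top\succeq UU^\top+OU'U'^\top O^\top$. Therefore
$$\|M\|^2=\tfrac12\operatorname{tr}(SS^\top DD^\top)+\tfrac12\|DS^\top\|^2\ge\tfrac12\operatorname{tr}\big((UU^\top+OU'U'^\top O^\top)DD^\top\big).\tag{3}$$
So far $U,U'$ could be any two matrices of equal size. In our case $UU^\top$ and $U'U'^\top$ are both at least $\tau^{-1}\mathrm{Id}$, so
$$\|D\|^2\le\tau\|M\|^2.\tag{4}$$

**Step 2: the upper bound.** Append the perturbed rows to $U$ and to $OU'$. This gives square matrices $V,V'$ with $V^\top V=\Omega$, $V'^\top V'=\Omega'$ and $\|V-V'\|=\|D\|$.

Let $N=V'V^{-1}$. Both $\|N-\mathrm{Id}\|^2$ and $\|N^{-1}-\mathrm{Id}\|^2$ are at most $\kappa_+\|D\|^2$. The sum of the KL divergences in the two directions is
$$\tfrac12\big(\|N\|^2+\|N^{-1}\|^2-2p\big)=\tfrac12\|N-N^{-\top}\|^2\le2\kappa_+\|D\|^2\le2\tau\kappa_+\|M\|^2 .$$

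**Step 3: the lower bound.** Let $\bar\Omega=(\Omega+\Omega')/2$ and $\tilde M=\bar\Omega^{-1/2}M\bar\Omega^{-1/2}$. Then
$$\mathrm B=\tfrac12\log\det\bar\Omega-\tfrac14\log\det(\Omega\Omega')=-\tfrac14\log\det(\mathrm{Id}-\tilde M^2/4)\ge\|\tilde M\|^2/16 .\tag{5}$$

Apply (3) to $\tilde U=U\bar\Omega^{-1/2}$ and $\tilde U'=U'\bar\Omega^{-1/2}$, with their own aligning matrix $O$ and $\tilde D=\tilde U-O\tilde U'$.

Put $\tilde V=V\bar\Omega^{-1/2}$. The matrix $\tilde U\tilde U^\top-\mathrm{Id}$ is a principal submatrix of $\tilde V\tilde V^\top-\mathrm{Id}$, which has the same spectrum as $\tilde V^\top\tilde V-\mathrm{Id}=\tilde M/2$. So $\|\tilde U\tilde U^\top-\mathrm{Id}\|\le\|\tilde M\|/2$, and likewise for $\tilde U'$. Also $\tilde U^\top\tilde U+\tilde U'^\top\tilde U'\preceq2\,\mathrm{Id}$, so $\|\tilde D\|_{\rm op}\le2$. Hence (3) gives
$$\|\tilde M\|^2\ge\|\tilde D\|^2-\tfrac12\|\tilde M\|\,\|\tilde D\tilde D^\top\|\ge\|\tilde D\|^2-\|\tilde M\|\,\|\tilde D\|.$$
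It follows that $\|\tilde D\|^2\le3\|\tilde M\|^2$.

Identity (2) holds for every orthogonal $O$, and $\|S\|_{\rm op}\le2$. Thus
$$\|M\|^2\le4\|U-OU'\|^2\le4\kappa_-\|\tilde D\|^2\le12\kappa_-\|\tilde M\|^2\le192\,\kappa_-\mathrm B.\qquad∎$$

### A.5 Proofs of Theorem 2 and Its Corollaries

Keep the coordinates of A.4. All rows of $A,A'$ have norm at most 1, so $d_i\le2$ for $i\in[p]$.

Apply (4) to each single row. After changing the signs of some rows of $A'$, which leaves every $H_i$ unchanged, we have $|a_i-a_i'|^2\le\tau d_i$. For $z\in\mathbb R^p$, the matrix $\sum_iz_iH_i$ is the symmetric part of $(A+A')^\top\operatorname{diag}(z)(A-A')$. Therefore
$$\Big\|\sum_iz_iH_i\Big\|^2\le4\tau\sum_iz_i^2d_i.\tag{6}$$
Let $M(z)=H_0-\sum_iz_iH_i$. At $z=\mathbf 1_I$ this is the matrix of Lemma 3.

**Condition (U).** By (6) and Cauchy–Schwarz, $\|M(\mathbf 1_I)\|^2\le5\tau(d_0+\sum_{i\in I}d_i)$. Lemma 3 then gives $\alpha=10\tau^2\kappa_+$.

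**Condition (L).** Let $z$ be the indicator of $\mathrm{Pool}(x)$, with mean $\bar z=x/4$. The entries of $\bar z$ sum to at most $1/2$ within each bin. By Cauchy–Schwarz, the variance contributed by one bin satisfies
$$\sum_{i\in\rm bin}\bar z_id_i-\Big\|\sum_{i\in\rm bin}\bar z_iH_i\Big\|^2\ge\frac12\sum_{i\in\rm bin}\bar z_id_i .$$
The bins are independent, so $\mathbb E\|M(z)\|^2\ge\|M(\bar z)\|^2+\frac12\sum_i\bar z_id_i$.

By (6) and $\bar z_i\le1/4$, we also have $d_0\le2\|M(\bar z)\|^2+2\sum_i\bar z_id_i$. Together these give
$$d_0+\sum_ix_id_i\le12\,\mathbb E\|M(z)\|^2 .$$

The function $\|M(z)\|$ is convex. It is 2-Lipschitz because $\sum_iz_iH_i=A^\top\operatorname{diag}(z)A-A'^\top\operatorname{diag}(z)A'$. Apply Lemma 2 to $\varphi(z)=\|M(z)\|/\sqrt{192\kappa_-}$, for which $1+8L^2\le7/6$. Lemma 3 gives $\mathrm B\ge\varphi(z)^2$, so (L) holds with $\beta=\frac76\cdot192\cdot12\,\kappa_-=2688\kappa_-$. ∎

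**Corollary 1.** Here $d_0=0$. By (U), any batch with counts $n_i$ has KL divergence at most $\alpha\sum_in_id_i$. By Lemma 3, $\xi^{\rm single}$ has Bhattacharyya distance at least $\sum_in_id_i/(192\kappa_-)$. Lemma 1, with $Y$ the data of $\xi^{\rm single}$, gives (a) with factor $1+192\alpha\kappa_-$.

By (L), the pooled batch together with its data has Bhattacharyya distance at least $\sum_in_id_i/\beta$. Lemma 1, with this $Y$, gives (b) with factor $1+\alpha\beta$. ∎

**Corollary 2.** Given the assigned values $X_I$, the other variables are Gaussian, with a fixed covariance and a mean linear in $X_I$. So the KL divergence has the form $k_0+\mathbb E[X_I^\top QX_I]$, where $k_0\ge0$ and $Q\succeq0$ do not depend on the law of $X_I$.

The matrix $(\mathbb EX_iX_j/(s_is_j))_{i,j\in I}$ is positive semidefinite with trace at most $q$. Hence $\mathbb EX_IX_I^\top\preceq q\operatorname{diag}(s_i^2)$, and every choice of values satisfies (U) with $q\alpha$ in place of $\alpha$. The proof of Theorem 1 needs only (U) for the optimal batch. ∎

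### A.6 Proof of Theorem 3

Implied constants in this section depend only on $\Delta$ and $K$. Shift or relabel the values so that every $c_i=0$. Fix two models, and let $\lambda_j(y)$ be the difference of the log-densities of their $j$th mechanisms.

**The scores.** Expand each $\lambda_j$ as a constant plus a linear combination of monomials.

- In case (a), the monomials are $y_v$ and $y_vy_w$.
- In case (b), they are $\prod_{v\in S}\mathbf 1[y_v=r_v]$, with $S\ne\emptyset$ and all $r_v\neq0$.

A monomial vanishes when any variable in its support is 0. Each $\lambda_j$ has $O(1)$ monomials $u$, with coefficients $\lambda_{ju}=O(1)$. In (a) this follows from the hypothesis for $I=\emptyset$. In (b) it holds because the log-probabilities are bounded and each variable has at most $K$ values.

For each monomial $u$ that occurs, put
$$\Lambda_u=\sum_j\lambda_{ju},\qquad R_u=\{i\notin\operatorname{supp}u:\lambda_{iu}\ne0\},\qquad U_u=\operatorname{supp}u\cup R_u .$$
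By the degree bound, $|U_u|=O(1)$ and each node lies in $O(1)$ of the sets $U_u$. Define
$$d_0=\sum_u\Lambda_u^2,\qquad d_i=\sum_{u:\,i\in R_u}\lambda_{iu}^2=O(1).$$

Let $P,P'$ be the laws of the unperturbed variables under $I$. Their log-likelihood ratio $\mathcal L$ is $\sum_{j\notin I}\lambda_j$, evaluated at $y_I=0$. The squares of its nonconstant coefficients sum to
$$N_I=\sum_{u:\ \operatorname{supp}u\cap I=\emptyset}\Big(\Lambda_u-\sum_{i\in I\cap R_u}\lambda_{iu}\Big)^2 .$$
We show below that
$$\mathrm{KL}(P\Vert P')\lesssim N_I\lesssim \mathrm B(P,P').\tag{7}$$

**The theorem from (7).** Condition (U) follows by Cauchy–Schwarz. For (L), define $\varphi\ge0$ by
$$\varphi(z)^2=\sum_u\Big[\Lambda_u^2\Big(1-\sum_{v\in U_u}z_v\Big)_+^2+\sum_{i\in R_u}(\Lambda_u-\lambda_{iu})^2\Big(z_i-\sum_{v\in U_u\setminus\{i\}}z_v\Big)_+^2\Big].$$
The function $\varphi$ is the Euclidean norm of a vector of nonnegative convex functions, so it is convex. Each of these functions is $O(1)$-Lipschitz and involves $O(1)$ coordinates, and each coordinate appears in $O(1)$ of them. So $\varphi$ is $O(1)$-Lipschitz.

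At $z=\mathbf 1_I$, the positive parts are the indicators of the events $I\cap U_u=\emptyset$ and $I\cap U_u=\{i\}$. Hence $\varphi(\mathbf 1_I)^2\le N_I$. Under $\mathrm{Pool}(x)$, these events have probabilities at least $2^{-|U_u|}$ and $2^{-|U_u|}x_i/4$. Since $x_i\lambda_{iu}^2\le2\Lambda_u^2+2x_i(\Lambda_u-\lambda_{iu})^2$, we get
$$\mathbb E\varphi(z)^2\gtrsim d_0+\sum_ix_id_i .$$
Lemma 2, applied to a small constant multiple of $\varphi$, gives (L).

**Proof of (7) in case (a).** Let $P,P'$ have means $\mu,\mu'$ and precisions $\Omega,\Omega'$. Up to a constant, $\mathcal L=-\frac12y^\top My+h^\top y$, where $M=\Omega-\Omega'$ and $h=M\mu+\Omega'(\mu-\mu')$.

Each row of $M$ has $O(1)$ nonzero entries and $|\mu_j|\le K$, so $|M\mu|\lesssim\|M\|$. Thus
$$N_I\asymp\|M\|^2+|h|^2\asymp\|M\|^2+|\mu-\mu'|^2 .$$

Each of $\mathrm{KL}$ and $\mathrm B$ equals its value for the centered laws plus a quadratic form in $\mu-\mu'$. The matrices of these forms are $\Omega'/2$ and $(\Omega^{-1}+\Omega'^{-1})^{-1}/4$, both with eigenvalues $\Theta(1)$. For the centered laws, $\mathrm{KL}\le\frac12\operatorname{tr}(\Omega^{-1}M\Omega'^{-1}M)\lesssim\|M\|^2$, and $\mathrm B\gtrsim\|M\|^2$ by (5). This proves (7).

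**Proof of (7) in case (b).** Let $o_v$ be the largest change in $\mathcal L$ caused by changing $y_v$ alone. It is at most the sum of the absolute coefficients of the monomials involving $v$. Conversely, by inclusion–exclusion, a coefficient with support $S\ni v$ has absolute value at most $2^{|S|-1}o_v$. So $N_I\asymp|o|^2$.

For the upper bound we use the martingale method, as in [15]. Let $\Gamma=(\mathrm{Id}-C)^{-1}$ for the first model, and set $o_v=0$ for $v\in I$. Reveal the unperturbed variables in a topological order of that model. Given two histories that differ only in their last variable $k$, couple the later variables optimally, one at a time. The disagreement probabilities satisfy $r_k=1$ and $r_j\le\sum_vC_{jv}r_v$ for later $j$. Hence $r_j\le\Gamma_{jk}$.

The increment of the Doob martingale of $\mathcal L$ at $k$ therefore lies in an interval of length $(\Gamma^\top o)_k$. Since $\mathbb E_Pe^{-\mathcal L}=1$, Hoeffding's lemma gives
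$$\mathrm{KL}(P\Vert P')=\log\mathbb E_Pe^{-(\mathcal L-\mathbb E_P\mathcal L)}\le|\Gamma^\top o|^2/8\le K^2|o|^2/8 .$$

For the lower bound, let $\psi(t)=\log\mathbb E_Pe^{-t\mathcal L}$. Then $\psi(0)=\psi(1)=0$, so
$$\mathrm B(P,P')=-\psi(1/2)\ge\tfrac18\min_{t\in[0,1]}\psi''(t).$$
Here $\psi''(t)$ is the variance of $\mathcal L$ under $P_t\propto P^{1-t}P'^{\,t}$.

The law $P_t$ is a Markov random field on the union of the two moral graphs, which has degree $O(1)$. Its single-site conditional probabilities are $\Omega(1)$. Hence any $O(1)$ variables take any prescribed values with probability $\Omega(1)$.

Greedy coloring gives an independent set $S$ of unperturbed nodes with $\sum_{v\in S}o_v^2\gtrsim|o|^2$. Given the variables outside $S$, those in $S$ are independent, and $\mathcal L$ is a sum of functions of one of them each. Therefore
$$\operatorname{Var}_t(\mathcal L)\ge\sum_{v\in S}\mathbb E_t\operatorname{Var}_t(\mathcal L\mid y_{-v})\gtrsim\sum_{v\in S}o_v^2\gtrsim|o|^2 .$$
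The middle step keeps only a configuration of the neighbors of $v$ at which $o_v$ is attained. ∎

### A.7 Proof of Theorem 4

Max-Cut is APX-hard on 3-regular graphs [16]. So there is $\gamma<1$ such that it is NP-hard to find a cut with more than $\gamma k$ edges, where $k$ is the maximum cut size. We may take $\gamma\ge1/4$ and $\sqrt\gamma$ rational.

Fix a 3-regular graph on $n$ vertices and orient its edges arbitrarily. We may assume that $k\in[3n/4,3n/2]$ is known, by trying every value with a time limit.

**The network.** The parameters are a square number $Q$, a depth $\ell$, a gain $\rho\le2$ and a correlation $\delta\le1/2$. Let $N=\lceil\sqrt n\rceil$. Every "noise" below is an independent standard normal variable.

There are $Q$ standard normal sources $S_i$, and $Z_0=Q^{-1/2}\sum_iS_i+\text{noise}$. Stage $j\in[\ell]$ has a new node for each vertex $v$, a new node for each edge $e=(u,v)$, and an output $Z_j$:
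$$X_v=Z_{j-1}/N+\text{noise},\qquad X_e=X_u-X_v+\text{noise},$$
$$Z_j=\frac{\rho N}{k}\sum_{e=(u,v)}(2X_e-X_u+X_v)+\text{noise}.$$

Finally there are two nodes $t,t'$. In the first model,
$$X_t=Z_\ell+\text{noise},\qquad X_{t'}=Z_\ell+\delta(X_t-Z_\ell)+\sqrt{1-\delta^2}\,\text{noise}.$$
The second model exchanges $t$ and $t'$. The two models are Markov equivalent and have the same observational law. Set $m=1$ and $q=p$.

**Gains.** Fix $I$, and let $w$ be the indicator of the unperturbed nodes. Let $\zeta$ list the noise of each unperturbed node and the assigned value of each perturbed node. Substitution gives
$$Z_j=g_jZ_{j-1}+\langle f_j,\zeta^{(j)}\rangle,\qquad g_j=w_{Z_j}\frac\rho k\sum_{e=(u,v)}(2w_e-1)(w_u-w_v).\tag{8}$$
Here $\zeta^{(j)}$ is the part of $\zeta$ in stage $j$. The vector $f_j$ has one entry equal to 1 and $O(n)$ entries of size $O(n^{-1/2})$.

We always have $|g_j|\le\rho$, and $g_j=0$ when $I=\emptyset$. We can make $g_j=\rho$ by perturbing one side of a maximum cut and suitable edge nodes.

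Call $I$ *successful* if, in some stage, its vertex nodes define a cut with more than $\gamma k$ edges. An unsuccessful $I$ has $|g_j|\le\gamma\rho$ for all $j$. An algorithm that outputs a successful $I$ with inverse-polynomial probability can be repeated to give $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Distortion.** The map $X\mapsto\zeta$ has operator norm $O(1)$. This holds for the source block, for each stage and for the final pair, and each variable enters at most two of these blocks.

For the inverse map, let $g=\max_j|g_j|$. Equation (8), the bound $|f_j|=O(1)$ and Young's convolution inequality give
$$|(Z_0,\dots,Z_\ell)|=O(1+g+\dots+g^\ell)\,|\zeta| .$$
The other variables of a block are bounded linear images of its input $Z$ and its part of $\zeta$. So the same bound holds for $|X|$.

It follows that the observational covariance has eigenvalues $\Theta(1)$. Taking it as $\Sigma_0$, the distortion is $O((1+\rho+\dots+\rho^\ell)^2)$.

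**Information.** If $I$ contains both or neither of $t,t'$, the two models give the same law and $F=0$. By symmetry, suppose $I$ contains $t$ but not $t'$, and put $W=X_t-Z_\ell$.

The variables other than $X_{t'}$ have the same law in both models. Given them, $X_{t'}-Z_\ell$ is $N(\delta W,1-\delta^2)$ in the first model and $N(0,1)$ in the second. Since $F$ is at most half the KL divergence of the first law from the second,
$$F\le\tfrac14\delta^2(1+\mathbb EW^2)\le\delta^2(1+\mathbb EZ_\ell^2).\tag{9}$$

Conversely, suppose $W$ is Gaussian and $\delta^2\mathbb EW^2\ge1$. The Paley–Zygmund inequality gives $\Pr(|\delta W|\ge1/2)\ge3/16$. So the total variation distance between the two laws is bounded below by an absolute constant. Pinsker's inequality then gives $F\ge c_0$ for an absolute $c_0>0$.

**Part (a).** Take $Q=1$ and $\rho=\gamma^{-1/2}>1$. The distortion is at most $C_1\rho^{2\ell}$ for an absolute $C_1$. Let $\ell$ be the largest integer with $C_1\rho^{2\ell}\le\kappa$, and let $\delta=\rho^{-\ell}$. Then $\delta^2=O(1/\kappa)$.

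Making every $g_j=\rho$ and perturbing $t$ gives $\mathbb EW^2\ge\rho^{2\ell}$, so $\mathrm{OPT}\ge c_0$. An unsuccessful $I$ has $|g_j|\le\sqrt\gamma<1$ for all $j$, so $\mathbb EZ_\ell^2=O(1)$. By (9), it has $F\le C_2/\kappa$ for an absolute $C_2$.

Take $c=c_0/(3C_2)$ and $\epsilon=C_2/\kappa$. An algorithm with ratio $c\kappa$ has $\mathbb EF\ge2C_2/\kappa$. Since $F\le\log2$, its output is successful with probability at least $C_2/\kappa$.

**Part (b).** Constants may now depend on $\eta$. Take $Q=n^{2\lceil2/\eta\rceil}$, so that $n\le Q^{\eta/4}$. Fix a rational $\rho\in[\gamma^{\eta/4},1)$, and let $\ell$ be the least integer with $\gamma^\ell\sqrt Q\le1$. The distortion is $O(1)$, and $q=\Theta(Q)$. Put
$$G=\rho^{2\ell}Q=\Omega(Q^{1-\eta/4}),\qquad\delta=2/\sqrt G .$$

For any choice of values, every entry of $\zeta$ has $L^2$ norm at most 1. By (8), $Z_\ell-(\prod_jg_j)Z_0$ has $L^2$ norm $O(\sqrt n)$. Also $Z_0$ has $L^2$ norm at most $\sqrt Q+1$.

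Set to 1 all the sources, the node $t$, and the nodes that make every $g_j=\rho$. For large $n$, this gives $|\mathbb EW|\ge\sqrt G-O(\sqrt n)\ge1/\delta$. So $\mathrm{OPT}\ge c_0$, both for knockouts and for chosen values.

An unsuccessful $I$ has $|\prod_jg_j|\le\gamma^\ell$, so $\mathbb EZ_\ell^2=O(n)$ whatever values are used. By (9), it has $F=O(n/G)=O(q^{-1+\eta/2})$.

An algorithm with ratio $q^{1-\eta}$, run with $\epsilon=c_0q^{\eta-1}/2$, has $\mathbb EF\ge c_0q^{\eta-1}/2$. For large $n$, its output is therefore successful with probability $\Omega(1/q)$. ∎

### A.8 Proof of Proposition 1

We adapt the birthday argument of [2]. Take $k$ blocks of $k^2$ disjoint pairs of nodes, so that $p=2k^3$. Each pair is standard bivariate normal with correlation $1/2$, and one bit gives the direction of its edge. Let $m=1$, $q=k^2$ and all $s_i=1$. Then $\tau=1$ and $\kappa=O(1)$.

Build a random instance by choosing a hidden block uniformly, together with a list of $2^k$ independent uniform bit strings. Under the prior, the bits of the hidden block are independent and uniform. Independently, all the other bits are read from one uniformly chosen string of the list. Perturbing one node from each pair of the hidden block gives $F=\Omega(k^2)$.

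Polynomially many prior samples use distinct list entries with probability $1-2^{-\Omega(k)}$. On that event, averaged over the instance, the samples are uniform and independent of the choice of hidden block. So the algorithm's intervention touches at most $q/k+o(1)=k+o(1)$ pairs of the hidden block in expectation.

The law of the data depends only on the list index and the bits of those touched pairs. Hence $\mathbb EF=O(k)$ on some instance, and the ratio is $\Omega(k)=\Omega(p^{1/3})$. ∎
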